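# A short proof of linear convergence in derivative-free global minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Xu and Dong stated that finite-difference derivative-free descent (FD-DFD), with suitable parameters, satisfies $\|x_{k+1}-x_*\|^2\le\rho^k\|x_1-x_*\|^2$ for all $k$ with high probability when the objective lies between two quadratics centered at $x_*$. We give a short proof: after rescaling, the claim is that the iterates stay in one fixed ball, and this follows from two Gaussian moment estimates. The printed statement is false without two corrections. Its stepsize condition must be repaired, and its sample size must be allowed to grow. We prove that both changes are necessary. Our stepsize condition is weaker than the repaired one and is sharp up to the case of equality. The resulting complexity is $\mathcal O(\log\frac1\epsilon)$ up to a power of $\log\log\frac1\epsilon$.

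**Keywords:** multiple minima · derivative-free optimization · Gaussian smoothing · linear convergence

## 1 Introduction

Derivative-free descent methods choose their steps from function values alone. The FD-DFD method samples the objective at Gaussian points around the current iterate, and so estimates the gradient of a smoothed objective [8]. Since smoothing can remove local minima, one may hope that shrinking the sampling radius at the right rate leads to a global minimizer.

Luo, Xu and Dong [6] studied this question for the problem $\min_{x\in\mathbb R^d}f(x)$ over the following class. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is Borel, and for some $x_*\in\mathbb R^d$ and $0<l\le L<\infty$, with $f_*=f(x_*)$,
$$\frac l2\|x-x_*\|^2\le f(x)-f_*\le\frac L2\|x-x_*\|^2\qquad(x\in\mathbb R^d).$$

Their main result [6, Theorem 2.3] says that, under a condition on the parameters, with high probability
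$$\|x_{k+1}-x_*\|^2\le\rho^k\|x_1-x_*\|^2\quad\text{for all }k\in\mathbb N.\tag{1}$$
Their argument treats each coordinate through several pages of half-space integrals, and then solves a recursion for the squared error. We know of no other proof for this method. We replace it by two short vector estimates and one triangle inequality.

The theorem cannot be proved exactly as printed. Its parameter condition admits cases in which the first step already fails. Moreover, with a fixed sample size and $x_1\ne x_*$, the event (1) has probability zero. Theorem 2.1 below keeps the iteration and the conclusion (1), and corrects these two hypotheses. In particular, it makes explicit an unavoidable restriction on $L/l$. Theorem 2.2 covers the normalized iteration, which is the one recommended in [6], although the proofs there treat only the unnormalized one.

The closest subsequent work is that of Tran, Du and Zhang [10], on a different, deterministic method based on directional smoothing. Their Proposition 3.5 bounds a perturbation by its quadratic envelope and discards the odd term, and their Remark 3.6 notes that the bound is attained. Our Lemma 2.1 is the $d$-dimensional form of that computation. Bazarova, Beznosikov and Gasnikov [2] also write the objective as a quadratic plus a remainder, and other algorithms for Assumption 1 appear in [2, 7].

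The remaining devices are known as well. Dividing the error by the sampling radius is standard for evolution strategies [1]. Testing a smoothing bias against one direction, which saves a factor $\sqrt d$, is used in approximately convex optimization [9]. Chebyshev bounds for Gaussian gradient estimates are developed in [3].

Sect. 2 proves convergence and the complexity bound. Sect. 3 compares our condition with the original one and shows that it is sharp. Sect. 4 gives the counterexamples for a fixed sample size, and Sect. 5 concludes.

## 2 Derivative-free methods

### 2.1 Gradient of Gaussian smoothing

Let $\xi\sim\mathcal N(0,I_d)$ and $\mu=(L+l)/2$, and write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. Given a point $x$ and a radius $\sigma>0$, we measure lengths in units of $\sigma$:
$$y=\frac{x-x_*}{\sigma},\qquad F(z)=\frac{f(x_*+\sigma z)-f_*}{\sigma^2},\qquad \bar G=\mathbb E[F(y+\xi)\xi].$$
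The vector $\sigma\bar G$ is the gradient of $x\mapsto\mathbb Ef(x+\sigma\xi)$ [8], although we shall not need this fact. What matters is that Assumption 1 takes the same form for every $\sigma$:
$$\Big|F(z)-\frac\mu2\|z\|^2\Big|\le\frac{L-l}4\|z\|^2.\tag{2}$$

### 2.2 Algorithms

Fix $x_1\in\mathbb R^d$, $\alpha,\lambda>0$, $0<\rho<1$ and sample sizes $n_k$, and put $\sigma_k^2=\rho^k/\lambda$. Step $k$ draws $n=n_k$ fresh independent standard normal vectors $\xi_i$ and computes
$$\Delta_i=f(x_k+\sigma_k\xi_i)-\min_{j\le n}f(x_k+\sigma_k\xi_j),\qquad \hat m_k^2=\frac1n\sum_{i=1}^n\Delta_i^2,$$
$$g_k=\frac1{n\sigma_k}\sum_{i=1}^n\Delta_i\xi_i,\qquad \hat g_k=\frac{\sigma_k^2}{\hat m_k}\,g_k .$$
We set $\hat g_k=0$ if $\hat m_k=0$. The *basic* iteration is $x_{k+1}=x_k-\alpha g_k$, and the *normalized* iteration is $x_{k+1}=x_k-\alpha\hat g_k$. For constant $n_k$ these are the two iterations of [6].

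Apply the rescaling with $(x,\sigma)=(x_k,\sigma_k)$, so that $y=y_k=(x_k-x_*)/\sigma_k$, and set
$$F_i=F(y+\xi_i),\quad w_i=F_i-\min_jF_j,\quad G=\frac1n\sum_iw_i\xi_i,\quad s=\Big(\frac1n\sum_iw_i^2\Big)^{1/2}.$$
The two iterations become, respectively,
$$\sqrt\rho\,y_{k+1}=y_k-\alpha G\qquad\text{and}\qquad\sqrt\rho\,y_{k+1}=y_k-\alpha G/s.$$

Let $r>0$ be any upper bound on $\|x_1-x_*\|$, and define
$$R=\frac r{\sigma_1},\qquad\beta=\frac{L-l}{\sqrt{8\pi}}\Big(R+\frac{d+1}R\Big).$$
Then $\|y_1\|\le R$, and $\|x_{k+1}-x_*\|^2\le\rho^kr^2$ is equivalent to $\|y_{k+1}\|\le R$. So it suffices to keep $y_k$ in this ball.

### 2.3 Analyses

The first lemma bounds the bias, and the second bounds the sampling error.

**Lemma 2.1.** *If $\|y\|\le R$, then $\|\bar G-\mu y\|\le\beta R$.*

*Proof.* Odd functions of $\xi$ have mean zero, so $\mathbb E[\frac\mu2\|y+\xi\|^2\xi]=\mu\,\mathbb E[\langle y,\xi\rangle\xi]=\mu y$. For a unit vector $u$, (2) therefore gives
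$$\langle u,\bar G-\mu y\rangle\le\frac{L-l}4\,\mathbb E\big[\|y+\xi\|^2|\langle u,\xi\rangle|\big]=\frac{L-l}{\sqrt{8\pi}}\big(\|y\|^2+d+1\big)\le\beta R.\tag{3}$$
For the equality, put $Z=\langle u,\xi\rangle$. The cross term is odd, and $\|\xi\|^2-Z^2$ is independent of $Z$ with mean $d-1$. Finally, $\mathbb E|Z|^3=2\mathbb E|Z|=2\sqrt{2/\pi}$. ∎

**Lemma 2.2.** *If $\|y\|\le R$, then $\mathbb E\|G-\bar G\|^2\le V/n$, where $V=4L^2(d+2)(R^2+d+2)^2$.*

*Proof.* The vector $\eta=n^{-1/2}\sum_i\xi_i$ is standard normal, and
$$\sqrt n\,(G-\bar G)=\frac1{\sqrt n}\sum_i(F_i\xi_i-\bar G)-\big(\min_jF_j\big)\eta.\tag{4}$$
The summands are independent and centered, and $0\le\min_jF_j\le F_1\le L(R^2+\|\xi_1\|^2)$. Hölder's inequality and $\mathbb E\|\xi\|^6=d(d+2)(d+4)\le(d+2)^3$ now bound the $L^2$ norm of (4) by
$$\|F_1\xi_1\|_{L^2}+\|F_1\eta\|_{L^2}\le2\|F_1\|_{L^3}\|\xi\|_{L^6}\le2L(R^2+d+2)\sqrt{d+2}.\qquad∎$$

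**Theorem 2.1 (Linear convergence).** *Let Assumption 1 hold, and suppose that*
$$\gamma:=\sqrt\rho-|1-\alpha\mu|-\alpha\beta>0.\tag{5}$$
*Put $A=\alpha^2V/(\gamma R)^2$, and let $K\in\mathbb N\cup\{\infty\}$. With probability at least $1-A\sum_{k=1}^K1/n_k$, the basic iteration satisfies*
$$\|x_{k+1}-x_*\|^2\le\rho^kr^2\quad\text{for all }k\le K.\tag{6}$$

*Proof.* Condition on the samples drawn before step $k$, and suppose that $\|y_k\|\le R$. By Lemma 2.2 and Chebyshev's inequality, $\alpha\|G-\bar G\|\le\gamma R$ except with probability $A/n_k$. In that case Lemma 2.1 gives
$$\sqrt\rho\,\|y_{k+1}\|\le|1-\alpha\mu|\,\|y_k\|+\alpha\|\bar G-\mu y_k\|+\alpha\|G-\bar G\|\le\sqrt\rho\,R.$$
Thus the first exit from the ball occurs at step $k$ with probability at most $A/n_k$. Sum over $k\le K$. ∎

This completes the proof of the main result. With $r=\|x_1-x_*\|$ and $n_k\ge AC^2k(k+1)$, we obtain (1) with probability at least $1-1/C^2$. A constant sample size $n\ge AC^2K$ gives the same guarantee for the first $K$ steps.

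The normalized iteration takes a basic step with the random stepsize $\alpha/s$, so the same lemmas apply to it.

**Theorem 2.2.** *Let Assumption 1 hold with $\beta<\mu$. Put $b=(\beta+\mu)/2$ and $m=L(R^2+d+2)$, and suppose that*
$$\max\Big\{1-\frac{\alpha(\mu-b)}m,\ \frac b\mu+\frac{2\alpha}R\Big\}\le\sqrt\rho.\tag{7}$$
*Then the conclusion of Theorem 2.1 holds for the normalized iteration, with $A$ replaced by a constant $\hat A=\hat A(d,l,L,R)$.*

*Proof.* Let $\|y\|\le R$. We have $\mathbb E(R^2+\|\xi\|^2)^2=(R^2+d)^2+2d<(m/L)^2$ and $\mathbb E\xi\xi^\top=I_d$. By the two lemmas and Chebyshev's inequality, except with probability $\hat A/n$,
$$\|G-\mu y\|\le bR,\qquad\frac1n\sum_i(R^2+\|\xi_i\|^2)^2\le\frac{m^2}{L^2},\qquad\frac1n\sum_i\xi_i\xi_i^\top\preceq4I_d.\tag{8}$$
The second inequality gives $s\le m$. The third gives $\|G\|\le2s$, by Cauchy–Schwarz applied to $\langle u,G\rangle$ for unit vectors $u$.

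If $s\ge\alpha\mu$, then $t=\alpha/s$ lies in $[\alpha/m,1/\mu]$, so
$$\|y-tG\|\le(1-t\mu+tb)R\le\sqrt\rho\,R.$$
If $s<\alpha\mu$, then $G/\mu$ lies on the segment from $0$ to $\alpha G/s$ (read as $0$ if $s=0$), so
$$\|y-\alpha G/s\|\le\|y-G/\mu\|+2\alpha\le bR/\mu+2\alpha\le\sqrt\rho\,R.$$
Sum the first-exit probabilities as before. ∎

**Remark 2.1 (Choice of parameters).** The choice $\lambda=\rho(d+1)/r^2$ gives $R=\sqrt{d+1}$ and the smallest possible value $\beta=(L-l)\sqrt{(d+1)/(2\pi)}$. This is less than $\mu$ exactly when
$$\frac{L-l}{L+l}<\sqrt{\frac{\pi}{2(d+1)}}.\tag{9}$$
Under (9), both theorems apply from any initial point. Condition (5) holds for $\alpha=1/\mu$ and $(\beta/\mu)^2<\rho<1$. Condition (7) holds if we first take $\alpha$ small and then take $\rho$ close to $1$.

The sample sizes can be reduced by using higher moments in (4). For this purpose only, we quote two classical inequalities, valid for $p\ge2$:

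* **(a)** For i.i.d. vectors $X_i$ in a Euclidean space, $\|n^{-1/2}\sum_{i\le n}(X_i-\mathbb EX_i)\|_{L^p}\le c_0\sqrt p\,\|X_1\|_{L^p}$, with $c_0$ absolute. This is symmetrization followed by the Khintchine–Kahane inequality [4, Ch. 1].
* **(b)** A polynomial $P$ of degree at most two satisfies $\|P(\xi)\|_{L^p}\le(p-1)\|P(\xi)\|_{L^2}$ [5, Theorem 5.10].

**Corollary 2.1 (Complexity bound).** *Under the hypotheses of Theorem 2.1, let $0<\delta<1$ and*
$$D=\frac{\alpha^2L^2(R^2+d)}{(\gamma R)^2},\qquad p_k=2+\Big\lceil\log\frac{Ddk(k+1)}\delta\Big\rceil,\qquad n_k=\lceil cDd\,p_k^4\rceil,$$
*where $c$ is a large absolute constant. Then (6) holds for $K=\infty$ with probability at least $1-\delta$. With the other parameters fixed, reaching $\|x_k-x_*\|^2\le\epsilon$ therefore takes $\mathcal O\big(\log\frac1\epsilon\,(\log\log\frac1\epsilon)^4\big)$ evaluations. Under the hypotheses of Theorem 2.2, the normalized iteration attains this complexity with exponent $5$ in place of $4$.*

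*Proof.* Condition (5) gives $\beta<\mu\le L$ and $\gamma\le\alpha L$, so $D\ge1$. Let $\|y\|\le R$, $p=p_k$, $Q=\|y+\xi_1\|^2$ and $H_i=F_i-\frac\mu2\mathbb EQ$. Since $F_1=\nu Q/2$ for some $\nu\in[l,L]$,
$$|H_1|\le\frac L2|Q-\mathbb EQ|+\frac{L-l}4\mathbb EQ.$$
The last term is at most $\sqrt{\pi/2}\,\beta R\le2LR$. Also $\operatorname{Var}Q=4\|y\|^2+2d$, so (b) yields $\|H_1\|_{L^{2p}}\le3pL\sqrt{R^2+d}$.

Identity (4) remains true with $H_i$ in place of $F_i$. Apply (a) and Hölder's inequality to it, using $\|\xi\|_{L^{2p}}\le\sqrt{dp}$ and $\|\min_jH_j\|_{L^{2p}}\le n^{1/(2p)}\|H_1\|_{L^{2p}}$. For $n=n_k$ and $c\ge1$ we have $n^{1/(2p)}\le5c^{1/4}$. Hence, for large $c$,
$$\frac{\alpha\|G-\bar G\|_{L^p}}{\gamma R}\le3\big(c_0\sqrt p+n^{1/(2p)}\big)\sqrt{\frac{Ddp^3}n}\le\frac{3(c_0+5c^{1/4})}{\sqrt c}\le\frac1e.$$
By Markov's inequality, the first-exit probability at step $k$ is now at most $e^{-p_k}\le\delta/(k(k+1))$. These bounds sum to $\delta$, and $\mathcal O(\log\frac1\epsilon)$ steps suffice.

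The moment estimate for $G-\bar G$ needs only $\beta<\mu$, so it also applies in Theorem 2.2. The summands of the other two averages in (8) have $L^p$ norm $\mathcal O(p^2)$. By (a), a sample size $\mathcal O(p^5)$ makes (8) fail with probability at most $3e^{-p}$. Take $p=\lceil\log(3k(k+1)/\delta)\rceil$. ∎

## 3 Comparison with the original condition

From now on, $r=\|x_1-x_*\|>0$. With $M=r^2/\rho$, the condition of [6, Theorem 2.3] is
$$\frac{\rho_\alpha}\rho\Big[1+\frac{2\alpha^2K_C^2}{\rho-\rho_\alpha}\Big]<1,\qquad K_C=(L-l)\sqrt{\frac{(d+2)M}\pi}+\frac{LC}{\sqrt n}\sqrt{\frac{d+2}\lambda+M}.\tag{10}$$
Here $\rho_\alpha=2(1-\alpha\mu)^2$, as in the proof in [6]; the statement there has $L-l$ in place of $L+l$. The derivation assumes $\rho_\alpha<\rho$ and $\lambda=(d+2)/(2M)$.

That derivation bounds $\sum_{j\ge0}(\rho_\alpha/\rho)^j$ by $\rho_\alpha/(\rho-\rho_\alpha)$ instead of $\rho/(\rho-\rho_\alpha)$, and it drops a factor $1/M$. With these slips repaired, the condition reads
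$$\frac{\rho_\alpha}\rho+\frac{2\alpha^2K_C^2}{M(\rho-\rho_\alpha)}<1.$$
This implies (5). Indeed, $R^2=\lambda M=(d+2)/2$ gives $\beta\le\frac34(L-l)\sqrt{(d+2)/\pi}\le K_C/\sqrt M$, and so
$$(|1-\alpha\mu|+\alpha\beta)^2\le\rho_\alpha+2\alpha^2K_C^2/M<\rho.$$

The next theorem shows that, apart from equality, neither (5) nor (9) can be relaxed.

**Theorem 3.1.** *Fix $d,l,L,x_*,x_1,\alpha,\lambda,\rho$.*

1. *If $\gamma<0$, then for some $f$ satisfying Assumption 1, the basic iteration obeys (1) at $k=1$ with probability at most $A/n_1$.*
2. *If $\beta>\mu$, then for some such $f$, either iteration obeys (1) at $k=1$ with probability $\mathcal O(1/n_1)$.*

*Proof.* Let $u=(x_1-x_*)/r$, so that $y_1=Ru$, and consider
$$f_\pm(x)=\Big(\frac\mu2\pm\frac{L-l}4\operatorname{sgn}\langle u,x-x_1\rangle\Big)\|x-x_*\|^2.$$
Both functions satisfy Assumption 1. At the first step, the expectation computed in (3) gives $\langle u,\bar G\rangle=(\mu\pm\beta)R$.

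For one of the two signs, $|\langle u,y_1-\alpha\bar G\rangle|=(|1-\alpha\mu|+\alpha\beta)R=(\sqrt\rho-\gamma)R$. If $\gamma<0$, the event $\|y_2\|\le R$ therefore requires $\alpha\|G-\bar G\|\ge|\gamma|R$.

If $\beta>\mu$, take $f_-$. A step along $-G$ can approach $x_*$ only if $\langle u,G\rangle>0$, which requires $\|G-\bar G\|>(\beta-\mu)R$.

Both claims now follow from Lemma 2.2 and Chebyshev's inequality. ∎

In particular, the printed condition (10) is insufficient. With either sign in the definition of $\rho_\alpha$, choosing $\alpha$ so that $\rho_\alpha=0$ satisfies (10) for all $l<L$ and all $\rho,\lambda,n,C$. Yet if the inequality in (9) is reversed, then $\beta>\mu$ for every $\lambda$, and part 2 applies.

The factor $d$ in Corollary 2.1 is also needed for a given rate $\rho$ (compare [3, Sect. 2.3.1]). The first step lies in the span of $\xi_1,\dots,\xi_{n_1}$. The projection of $x_1-x_*$ onto this span has mean squared length at most $n_1r^2/d$, whereas (1) requires squared length at least $(1-\rho)r^2$. So (1) has probability at most $n_1/((1-\rho)d)$.

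## 4 Examples

For $d=1$, condition (9) allows $L/l\le16.5$. It thus covers the first multiple minima example of [6], namely $x^2+\frac12x^2\cos5\pi x$, for which $l=1$ and $L=3$. The Rastrigin function in the experiments of [6] violates (9). Our results neither explain nor contradict those finite runs.

We now show that no choice of parameters gives the claimed guarantee with a fixed sample size. Part 2 also excludes the weaker reading in which (1) is to hold with high probability for each $k$ separately.

**Theorem 4.1.** *Run either iteration with constant $n_k=n$ and arbitrary $\alpha,\lambda,\rho$.*

1. *For every $f$ satisfying Assumption 1, the event (1) has probability zero.*
2. *For $d=1$ and any $l<L$, there is such an $f$ for which the iterates almost surely stop at a point other than $x_*$.*

*Proof.* If $n=1$ the iterates never move, so let $n\ge2$.

*Part 1.* Choose $T>R$ with $\frac l2(T-R)^2\ge\frac L2(R+1)^2+1$ and $\alpha(T-n)/n>2R$. By independence, almost surely some step $k$ has $\|\xi_1\|\ge T$ and $\|\xi_i\|\le1$ for all $i\ge2$. Suppose that $\|y_k\|\le R$ at this step. Then $w_1=\max_iw_i\ge\max\{1,s\}$ and $n\|G\|\ge w_1(T-n)$. So both $\alpha G$ and $\alpha G/s$ have norm greater than $2R$, and $\|y_{k+1}\|>R$.

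*Part 2.* Let $q=\sqrt{L/l}$. Put $f(0)=0$, and $f(x)=\frac l2q^{2j}$ for $q^{j-1}<|x|\le q^j$, $j\in\mathbb Z$. This staircase satisfies Assumption 1 with $x_*=0$. Call $y$ *flat at step $k$* if the rescaled function $F$ of that step is constant on $[y-1,y+1]$.

If $y_k$ is flat, then $x_k\ne0$. With probability $\prod_{j\ge0}\mathbb P(|\xi|\le\rho^{-j/2})^n>0$, all remaining samples lie within $\sigma_k$ of $x_k$, and the iterate never moves again.

Outside a bounded interval independent of $k$, the jumps of $F$ are at least $8$ apart. So there is a $T_0$, independent of $k$, such that flat points fill at least half of any interval of length at least $T_0$. Fix $T\ge nT_0/\alpha$ with $\frac l2(q^2-1)T^2\ge1$, and put $T_1=qT/(q-1)$.

Suppose that $y_k$ is not flat. Then $F$ has a jump $a$ with $|a|>T_1$ and $|a-y_k|\le(q+1)T_1+1$. Indeed, either a jump within distance $1$ of $y_k$ qualifies, or $|y_k|\le T_1+1$ and we take the jump in $(T_1,qT_1]$. Both plateaus next to $a$ are longer than $T$. By symmetry assume $a>0$, and consider the event
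$$y_k+\xi_1\in(a,a+T),\qquad y_k+\xi_i\in(a-T,a)\quad(i\ge2).$$
On it, $w_1=\frac l2(q^2-1)a^2\ge1$ and the other $w_i$ vanish. Hence $\sqrt\rho\,y_{k+1}=y_k-\tau\xi_1$, where $\tau$ is $\alpha w_1/n$ or $\alpha/\sqrt n$. Since $\tau\ge\alpha/n$, at least half of the allowed values of $\xi_1$ make $y_{k+1}$ flat at step $k+1$. All the $\xi_i$ here lie in a fixed bounded interval, so this happens with probability bounded below uniformly in $k$ and $y_k$.

Thus, given any past, the probability of eventually stopping at a nonzero point is at least a fixed positive constant. By Lévy's zero–one law, this event has probability one. ∎

## 5 Conclusions

In units of the sampling radius, linear convergence of FD-DFD means that the iterates stay in a ball, and one bias estimate and one second moment prove that they do. This establishes the convergence bound of [6] in corrected form, under a sharp condition for the basic iteration, and extends it to the normalized iteration. The sample size must grow, but polylogarithmic growth suffices. We do not recover the exact $\mathcal O(\log\frac1\epsilon)$ complexity stated in [6], whose derivation relies on a fixed sample size. Our bound is larger by a power of $\log\log\frac1\epsilon$.
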